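# Sensitivity analysis of smooth parametric weak vector equilibrium problems at almost every parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite dimensional parametric weak vector equilibrium problems with $C^\infty$ data, a semi-algebraic ordering cone, and compact constraint sets satisfying a Hölder constraint qualification. Outside a parameter set of Hausdorff codimension at least one, we construct Lipschitz flows that transport all solutions up to a residual of any prescribed order. At these parameters, if the problem is convex or analytic in the decision variables, the solution mapping is semi-differentiable wherever the gap function has a locally uniform Hölder error bound. The derivative is the tangent cone of the unperturbed solution set translated by a linear velocity, which in the convex case solves an explicit linear system. For data analytic in the decision variables, the contingent derivative has this form at almost every parameter with no error bound assumed. For general smooth data, a uniform Hölder error bound gives almost Lipschitz behaviour outside the exceptional set, and an example shows that it does not give Lipschitz behaviour.

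*Keywords:* Implicit multifunction; Gap function; Weak vector equilibrium problem; Contingent derivative; Sard theorem; Lipschitz triviality

## 1. Introduction

This paper concerns the parametric weak vector equilibrium problem (PWVEP): given $p\in\Lambda$, find $x\in K(p)$ such that
$$f(x,y,p)\notin-\operatorname{int}C\qquad\text{for all }y\in K(p).$$
Its solution set is denoted by $S(p)$. Here $\Lambda\subset\mathbb R^l$ is bounded and open, and $C\subset\mathbb R^m$ is a closed convex pointed semi-algebraic cone with nonempty interior. The constraint set is
$$K(p)=\{y\in X\mid g_i(y,p)\le0,\ i=1,\dots,s\},$$
where $X\subset\mathbb R^n$ is nonempty, compact and semi-algebraic. The mappings $f$ and $g$ are of class $C^\infty$ on the whole space. Put $g_+=\max\{0,g_1,\dots,g_s\}$ and $d(y,\emptyset)=\infty$. For the PWVEP we always assume that, for some $\mu_0>0$ and some rational $\beta\in(0,1]$,
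$$d(y,K(p))\le\mu_0\,g_+(y,p)^\beta\qquad(y\in X,\ p\in\Lambda).\tag{K}$$
This holds if $K\equiv X$, and for convex constraints satisfying Slater's condition on $\operatorname{cl}\Lambda$.

Much is known about the continuity of $S$. Lower semicontinuity was studied by Chen et al. [5] and Gong [10], and Hölder continuity by Anh and Khanh [1]. Error bounds for gap functions and upper Hölder implicit function theorems are treated in the recent papers [11,22].

Less is known about derivatives. Levy [13] gave an upper estimate for the contingent derivative of an implicit multifunction. Li and Li [14] showed that it is exact under Robinson metric regularity [18]. They deduced that the derivative of $S$ is the solution set of the linearized problem, under further first-order nondegeneracy conditions on $f$. Related formulas under regularity assumptions were obtained by Bao and Cao [3] and Uderzo [19]. For degenerate problems, however, linearization can fail at every parameter, even under monotonicity (Example 3.1).

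Tame geometry offers a different approach. Semi-algebraic and compact subanalytic families are locally trivial at generic parameters, by the theorems of Verdier [21], Mostowski [16], Parusiński [17] and Valette [20]. Ioffe [12] and Daniilidis and Pang [6] proved generic Lipschitz properties of tame multifunctions. These results need tameness in all variables. With smooth data, by contrast, the graph of $S$ can be any relatively closed subset of $\Lambda\times X$: take $K\equiv X$, an interval, and $f=-\chi(p,x)(y-x)^2$ with $\chi\ge0$.

Our aim is to find the derivative of $S$ for a given smooth family, with no first-order nondegeneracy and no generic perturbation of the data. The answer is
$$DS(p,x)(h)=T(S(p),x)+Ah\qquad(h\in\mathbb R^l),\tag{1}$$
where $T$ is the contingent cone and $A=A(p,x)$ is a matrix. We construct one set $E\subset\Lambda$ of Hausdorff dimension at most $l-1$, which serves for all solutions at once.

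- For $p\notin E$, and with no further assumption, the solution sets near $p$ are Lipschitz trivial up to a residual of any prescribed order.
- For $p\notin E$, the mapping $S$ is semi-differentiable at $(p,x)$ and (1) holds under two conditions. The first is a Hölder form of Robinson regularity, of any order, for the scalar gap function. The second is that the problem is convex, or analytic in $(x,y)$, or that $S(p)$ approaches its tangent cone at $x$ at a power rate.
- If the data are analytic in $(x,y)$ for each $p$, then (1) holds for almost every $p$ and every $x\in S(p)$, with no regularity assumption on $S$.

For data analytic in all variables, including $p$, formula (1) at generic parameters already follows from the triviality theorems above. The new point is its validity for smooth data. Unlike the theorem in [14], our main theorem does not address a prescribed parameter, and $E$ may be dense. In the convex case the velocity is explicit; in the other cases it is obtained as a limit.

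In Section 2 we prove two theorems on implicit multifunctions. The first uses Yomdin's method of approximating smooth mappings by polynomials and counting exceptional values [23,24]. We combine it with the finiteness principle of Fefferman and Shvartsman [9] to produce Lipschitz vector fields with controlled constants. The second theorem extracts a derivative from these fields.

In Section 3 we apply these results to the PWVEP. We also derive the explicit formula for convex problems, using a flatness argument in the spirit of Morse [15]. Two examples show the limits of the results.

## 2. Two theorems on smooth implicit multifunctions

Let $Y$ be a nonempty compact semi-algebraic set, $\Phi$ a $C^\infty$ mapping between Euclidean spaces, and $\Psi\ge0$ a continuous semi-algebraic function. In this section,
$$\theta(p,x)=\max_{y\in Y}\Psi(\Phi(p,x,y)),\qquad S(p)=\{x\in X\mid\theta(p,x)=0\}.\tag{2}$$

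**Definition 2.1.** $S$ is *Hölder–Robinson regular* around $(p,x)\in\operatorname{gph}S$ if there are $\mu,\alpha>0$ and neighborhoods $P$ of $p$ and $U$ of $x$ such that
$$d(z,S(q))\le\mu\,\theta(q,z)^\alpha\qquad(q\in P,\ z\in X\cap U).\tag{3}$$

For $\alpha=1$ this is Robinson metric regularity of the equation $\theta=0$ on $X$.

**Definition 2.2.** The *contingent cone* $T(\Sigma,x)$ consists of the limits of sequences $(x_i-x)/t_i$ with $x_i\in\Sigma$ and $t_i\downarrow0$. The *contingent derivative* $DS(p,x)$ is the multifunction with graph $T(\operatorname{gph}S,(p,x))$. We call $S$ *semi-differentiable* at $(p,x)$ if
$$d(x+t_i\xi,\,S(p+t_ih_i))=o(t_i)$$
whenever $\xi\in DS(p,x)(h)$, $t_i\downarrow0$ and $h_i\to h$. A closed set $\Sigma$ is *conical* at $x\in\Sigma$ if, for some $\gamma\in(0,1]$,
$$d(x+w,\Sigma)=d(w,T(\Sigma,x))+O(|w|^{1+\gamma})\qquad(w\to0).$$

**Remark 2.1.** A compact subanalytic set is conical at each of its points. Indeed, the functions $w\mapsto d(x+tw,\Sigma)/t$ are 1-Lipschitz and globally subanalytic in $(t,w)$. Hence they converge uniformly on the unit ball $\mathbb B$ to $d(\cdot,T(\Sigma,x))$. The uniform error is a globally subanalytic function of $t$ tending to zero, so it is $O(t^\gamma)$; see [7].

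The *complexity* of a semi-algebraic set bounds the ambient dimension and the number and degrees of the polynomials describing it. First-order definitions, differentiation, $C^1$ stratification and semi-algebraic choice preserve bounded complexity [4,7]. Within a fixed bounded region of $\mathbb R^l$, a set of bounded complexity with empty interior is covered by $O(r^{1-l})$ balls of radius $r<1$ [24, Chapter 5]. We also use the following theorem.

**Finiteness principle** [9]. *Let $F$ assign a nonempty compact convex subset of a $d$-dimensional normed space to each point of a pseudometric space. If the restriction of $F$ to every set of at most $2^d$ points has a 1-Lipschitz selection, then $F$ has a Lipschitz selection whose constant depends only on $d$.*

The next lemma is a standard property of algebraic functions.

**Lemma 2.1.** *Let $u$ be a real semi-algebraic function on a cube $Q$ of side $r$, and let $\varepsilon>0$. Outside a set of measure at most $\varepsilon|Q|$, the function $u$ is differentiable and $|\nabla u|\le c|u|/r$. The constant $c$ depends only on $\varepsilon$ and the complexity of $u$.*

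**Proof.** The function is differentiable almost everywhere. By Fubini's theorem and scaling we may take $Q=[0,1]$. Split $Q$ into boundedly many intervals on which $u$ is $C^1$, monotone and of constant sign, and ignore those on which $u=0$.

The function satisfies a nontrivial equation $\sum_i a_i(t)u^i=0$ of bounded degree. Delete neighborhoods, of total length at most $\varepsilon/2$, of the real parts of the complex roots of the nonzero $a_i$. On each remaining interval $I$, every nonzero $|a_i|$ varies by a bounded factor.

At each point, the largest term $|a_iu^i|$ is comparable to another term. Thus $\log|u|$ maps $I$ into a union of boundedly many intervals of bounded length. By continuity its oscillation on $I$ is bounded, and by monotonicity so is $\int_I|u'/u|$. Chebyshev's inequality completes the proof. □

A *field* is a bounded Lipschitz mapping $A:\mathbb R^l\times\mathbb R^n\to\mathbb R^{n\times l}$. Its *size* is the larger of its supremum norm and its Lipschitz constant. Its *transport* from $q_0$ to $q_1$ is the time-one map of
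$$\dot z=A(q_0+t(q_1-q_0),z)(q_1-q_0).$$
This is a homeomorphism of $\mathbb R^n$, whose inverse is the transport from $q_1$ to $q_0$.

**Proposition 2.1.** *Let $F_1,\dots,F_M\subset\mathbb R^l\times X$ be closed semi-algebraic sets of complexity at most $\nu$, and put $J=2^{nl}$. There is $c=c(\nu,X,\Lambda)$ with the following property. For every $r\in(0,1)$ and every $p\in\Lambda$ outside a union of at most $cM^Jr^{1-l}$ balls of radius $r$, there is a field of size at most $cr^{-2}$ whose transports between any $q_0,q_1\in p+(r/c)\mathbb B$ map the fibre of each $F_i$ over $q_0$ onto its fibre over $q_1$.*

**Proof.** Partition each $F_i$ into boundedly many $C^1$ submanifolds of bounded complexity, called strata. For a stratum $\Gamma$ and $\zeta\in\Gamma$, let $\mathcal A(\Gamma,\zeta)$ be the set of matrices whose graphs lie in the tangent space of $\Gamma$ at $\zeta$. It is an affine space, possibly empty.

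Fix $R\ge1$ and a list $\Gamma_1,\dots,\Gamma_J$ of strata, with repetitions allowed. Call $p$ *bad* for this list if there are points $\zeta_i=(q_i,z_i)\in\Gamma_i$ with $|q_i-p|\le r/R$ for which no choice of $A_i\in\mathcal A(\Gamma_i,\zeta_i)$ satisfies
$$|A_i|\le Rr^{-2},\qquad|A_i-A_j|\le Rr^{-2}|\zeta_i-\zeta_j|\quad\text{for all }i,j.\tag{4}$$
The complexity of the bad set is bounded independently of $r$ and $R$.

Suppose that the bad set contains a cube of side $r$. On it, choose the points $\zeta_i(p)$ semi-algebraically, with bounded complexity. By Lemma 2.1, at some point of the cube each of the mappings
$$u=z_i,\qquad u=q_i-p,\qquad u=\zeta_i-\zeta_j$$
is differentiable and satisfies $|\nabla u|\le c_1|u|/r$. Here $c_1$ does not depend on $R$.

If $R\ge2c_1$, then $|\nabla q_i-I|\le1/2$. Hence $A_i=\nabla z_i(\nabla q_i)^{-1}$ is defined and belongs to $\mathcal A(\Gamma_i,\zeta_i)$. Since $X$ is bounded, $|A_i|\le c_2/r$. The identity
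$$A_i-A_j=\bigl[\nabla z_i-\nabla z_j+A_j(\nabla q_j-\nabla q_i)\bigr](\nabla q_i)^{-1}$$
gives $|A_i-A_j|\le c_3r^{-2}|\zeta_i-\zeta_j|$. For $R=\max\{1,2c_1,c_2,c_3\}$ these matrices satisfy (4), a contradiction.

Fix this $R$. The bad set contains no cube of side $r$, so it lies within distance $\sqrt l\,r$ of its boundary. Its part in $\Lambda$ is therefore covered by $O(r^{1-l})$ balls of radius $r$. There are $O(M^J)$ lists.

Now suppose that $p$ is bad for no list. Consider all pairs $(\Gamma,\zeta)$ with $\zeta=(q,z)\in\Gamma$ and $|q-p|\le r/R$, equipped with the pseudometric $Rr^{-2}|\zeta-\zeta'|$. Assign to such a pair the compact convex set
$$\mathcal A(\Gamma,\zeta)\cap\{|A|\le Rr^{-2}\}.$$
By (4), these sets are nonempty and the finiteness principle applies. The resulting selection depends only on $\zeta$. Extend it componentwise to a field $A$ of size $O(r^{-2})$.

For every $h$, the Lipschitz vector field $(h,Ah)$ belongs to the contingent cone of $F_i$ at each point $(q,z)\in F_i$ with $|q-p|<r/R$. By Nagumo's invariance theorem [2], its flow preserves $F_i$ in this region. Applying this to $h$ and $-h$ proves the assertion. □

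Our first theorem makes no assumption on $S$.

**Theorem 2.1.** *There is a set $E\subset\Lambda$ of Hausdorff dimension at most $l-1$ with the following property. Let $p\in\Lambda\setminus E$, let $N\ge1$ be an integer, and let $0<\eta<1$. For every sufficiently small $\delta\in\{2^{-i}\}$ there is a field $A_\delta$ of size at most $\delta^{-\eta}$ such that its transport $H$ between any $q_0,q_1\in p+\delta^\eta\mathbb B$ satisfies $H(X)=X$ and*
$$\theta(q_0,z)\le\delta^N\ \Longrightarrow\ \theta(q_1,H(z))\le2\delta^N\qquad(z\in X).\tag{5}$$

**Proof.** Fix $N$, a rational $\eta$, and $\sigma>0$. Cover $\operatorname{cl}\Lambda\times X\times Y$ by $O(\delta^{-\sigma k})$ open cubes $Q_i$ of side $\delta^\sigma$, where $k$ is the ambient dimension. Let $\Phi_i$ be the Taylor polynomial of $\Phi$ at the centre of $Q_i$.

By the Łojasiewicz inequality, $\Psi$ is Hölder on bounded sets. We can therefore fix the degree of the $\Phi_i$, independently of $\delta$, so that
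$$|\Psi\circ\Phi-\Psi\circ\Phi_i|\le\tfrac12\delta^N\quad\text{on }Q_i$$
for small $\delta$. Define
$$F_i=\bigl\{(q,z)\in\mathbb R^l\times X\bigm|\Psi(\Phi_i(q,z,y))\le\tfrac32\delta^N\text{ for all }y\in Y\text{ with }(q,z,y)\in Q_i\bigr\}.$$
These sets are closed because the cubes are open. Their complexity is bounded independently of $\delta$. For $(q,z)\in\Lambda\times X$,
$$\theta(q,z)\le\delta^N\ \Longrightarrow\ (q,z)\in\bigcap_iF_i\ \Longrightarrow\ \theta(q,z)\le2\delta^N.$$

Apply Proposition 2.1 to these sets and to $\mathbb R^l\times X$, with $r=\delta^{\eta/3}$. For small $\delta$ we have $cr^{-2}\le\delta^{-\eta}$ and $r/c\ge\delta^\eta$. So the required field exists for all $p$ outside a set $E_\delta$ covered by $O(\delta^{-\sigma kJ}r^{1-l})$ balls of radius $r$.

Let $E(N,\eta,\sigma)$ be the set of points that belong to infinitely many $E_\delta$. If $t>l-1+3\sigma kJ/\eta$, then
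$$\sum_{\delta}\delta^{-\sigma kJ}r^{1-l+t}<\infty,$$
so this set has zero $t$-dimensional Hausdorff measure. It remains to put
$$E=\bigcup_{N,\eta}\ \bigcap_{i\ge1}E(N,\eta,1/i).$$
The assertion for irrational $\eta$ follows from that for a smaller rational one. □

**Corollary 2.1.** *Let $p\in\Lambda\setminus E$, $0<\eta<1$ and $N\ge1$. Suppose that (3) holds for all $q$ near $p$ and all $z\in X$. Then, for small $h$, there is a homeomorphism $H$ of $\mathbb R^n$ such that:*

- *$H-\mathrm{id}$ has supremum norm and Lipschitz constant at most $|h|^{1-\eta}$;*
- *the Hausdorff distance between $H(S(p))$ and $S(p+h)$ is at most $|h|^N$.*

*In particular, the Hausdorff distance between $S(p)$ and $S(p+h)$ is $O(|h|^{1-\eta})$.*

**Proof.** Apply Theorem 2.1 with $\eta/2$, an integer $N'>N/\alpha$, and $\delta/2<|h|\le\delta$. Let $H$ be the transport from $p$ to $p+h$. Gronwall's inequality gives the bounds on $H-\mathrm{id}$. By (5), we have $\theta(p+h,\cdot)\le2\delta^{N'}$ on $H(S(p))$ and $\theta(p,\cdot)\le2\delta^{N'}$ on $H^{-1}(S(p+h))$. Now use (3). □

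The fields $A_\delta$ need not stay bounded as $\delta\to0$. The second theorem shows that, at a conical point, they converge modulo the directions along which the tangent cone is invariant.

**Theorem 2.2.** *Let $p\in\Lambda\setminus E$, suppose that $S(p)$ is conical at $x$, and put $T=T(S(p),x)$. Suppose that (3) holds for a neighborhood $U$ of $x$ and some set $P\subset\Lambda$ containing $p$. Then there are a matrix $A$ and $\kappa>0$ such that, as $\rho=|h|+|w|\to0$:*

*(a) if $x+w\in S(p+h)$, then $d(w-Ah,T)=O(\rho^{1+\kappa})$;*

*(b) if $w-Ah\in T$ and $p+h\in P$, then $d(x+w,S(p+h))=O(\rho^{1+\kappa})$.*

*Consequently, (1) holds if $T(P,p)=\mathbb R^l$. If $P$ is a neighborhood of $p$, then $S$ is also semi-differentiable at $(p,x)$.*

**Proof.** Let $\gamma$ be as in Definition 2.2. Choose $\eta>0$ so that $1+\kappa:=(1-\eta)(1+\gamma)>1$, and choose an integer $N\ge2/\alpha$. Take the fields of Theorem 2.1 and put $B_\delta=A_\delta(p,x)$.

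Suppose that $|h|\le\delta$ and $|z-x|=O(\delta^{1-\eta})$. The trajectories starting at $z$ stay within $O(\delta^{1-\eta})$ of $x$, and along them $A_\delta=B_\delta+O(\delta^{1-2\eta})$. Since $1+\kappa\le2-2\eta$, the transports between $p$ and $p+h$ have the form
$$z\mapsto z\pm B_\delta h+O(\delta^{1+\kappa}).\tag{6}$$
For $|w|=O(\delta^{1-\eta})$, conicality gives
$$d(x+w,S(p))=d(w,T)+O(\delta^{1+\kappa}).\tag{7}$$
Combining this with (3) at $p$, we obtain
$$x+w\in X,\quad\theta(p,x+w)\le2\delta^N\ \Longrightarrow\ d(w,T)=O(\delta^{1+\kappa}).\tag{8}$$

*Step 1.* The set $V=\{u\mid T+u=T\}$ is a linear subspace, because $T$ is a cone. Let $\pi$ be the orthogonal projection onto $V^\perp$. We claim that there are $R,c>0$ such that, for all $u$,
$$\max_{w\in T,\ |w|\le R|u|}\ \max\{d(w+u,T),\,d(w-u,T)\}\ge c|\pi u|.\tag{9}$$
For a unit vector $u\in V^\perp$, at least one of $T+u$ and $T-u$ is not contained in $T$. A point $w$ witnessing this also works for nearby $u$. Compactness gives (9) on the unit sphere of $V^\perp$. Homogeneity and $V$-invariance give the general case.

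*Step 2.* Let $|h|=\delta/2$ and $u=(B_{\delta/2}-B_\delta)h$, so that $|u|\le2\delta^{1-\eta}$. Let $w\in T$ with $|w|\le R|u|$. By (7), some point of $S(p)$ lies within $O(\delta^{1+\kappa})$ of $x+w$.

Transport this point to $p+h$ by $A_{\delta/2}$. Its residual is then at most $2(\delta/2)^N\le\delta^N$. Transport it back to $p$ by $A_\delta$. The final residual is at most $2\delta^N$, and by (6) the final point is $x+w+u+O(\delta^{1+\kappa})$. Thus (8) gives $d(w+u,T)=O(\delta^{1+\kappa})$.

Replacing $h$ by $-h$ gives the same bound for $w-u$. By (9),
$$|\pi(B_{\delta/2}-B_\delta)|=O(\delta^\kappa).$$
Hence $\pi B_\delta$ converges to a matrix $A$, with error $O(\delta^\kappa)$. Since $T$ is $V$-invariant,
$$d(w-B_\delta h,T)=d(w-Ah,T)+O(\delta^{1+\kappa})\qquad(|h|\le\delta,\ w\in\mathbb R^n).\tag{10}$$

*Step 3.* Choose $\delta$ with $\delta/2<\rho\le\delta$. For (a), transport $x+w$ from $p+h$ to $p$ and use (6), (8) and (10).

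For (b), relations (10) and (7) give a point of $S(p)$ within $O(\delta^{1+\kappa})$ of $x+w-B_\delta h$. Its transport to $p+h$ equals $x+w+O(\delta^{1+\kappa})$ and has residual at most $2\delta^N$. Apply (3) at $p+h$.

Finally, (a) gives $DS(p,x)(h)\subset T+Ah$. Conversely, let $\xi\in T+Ah$, $t_i\downarrow0$ and $h_i\to h$, with $p+t_ih_i\in P$. Applying (b) to the pairs $\bigl(t_ih_i,\ t_i(\xi+A(h_i-h))\bigr)$ gives $d(x+t_i\xi,S(p+t_ih_i))=o(t_i)$. Both consequences follow. □

## 3. The derivative of the solution mapping of the PWVEP

Fix $e\in\operatorname{int}C$, let $C^*$ be the dual cone, and put $\Delta=\{\lambda\in C^*\mid\langle\lambda,e\rangle=1\}$. The function
$$\varphi(v)=\max_{\lambda\in\Delta}\langle\lambda,v\rangle$$
is Lipschitz and semi-algebraic, and $\varphi(v)<0$ exactly when $v\in-\operatorname{int}C$. In place of the set-valued gap function of [14] we use
$$\theta(p,x)=g_+(x,p)+\Bigl[-\min_{y\in K(p)}\varphi(f(x,y,p))\Bigr]_+.$$
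The zero set of $\theta(p,\cdot)$ in $X$ is $S(p)$.

**Proposition 3.1.** *There is a rational $a>0$ such that, on $\Lambda\times X$,*
$$\theta(p,x)=\max_{y\in X}\Bigl\{g_+(x,p)+\bigl[-\varphi(f(x,y,p))-a\,g_+(y,p)^\beta\bigr]_+\Bigr\}.\tag{11}$$
*In particular, $\theta$ has the form (2).*

**Proof.** Let $\ell$ be a Lipschitz constant of $\varphi\circ f$ on $X\times X$, uniform in $p\in\Lambda$, and take $a\ge\ell\mu_0$. By (K), the expression in braces does not decrease when $y$ is replaced by a nearest point of $K(p)$. On $K(p)$ the penalty vanishes. □

We call the PWVEP *convex* if $X$ is convex and, for all $p\in\Lambda$ and $x\in X$, the following hold on $X$: each $g_i(\cdot,p)$ is convex, $f(x,\cdot,p)$ is $C$-convex, and $f(x,x,p)=0$. This includes weak vector variational inequalities with convex constraints, whether monotone or not.

We call the PWVEP *uniformly monotone* if, for some $\nu>0$ and $\tau\ge1$,
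$$f(x,y,p)+f(y,x,p)+\nu|x-y|^\tau e\in-C\qquad(x,y\in X,\ p\in\Lambda).$$
The next fact is a standard scalarization estimate.

**Proposition 3.2.** *For a convex uniformly monotone PWVEP, (3) holds on all of $\Lambda\times X$ with $\alpha=\beta/\tau$.*

**Proof.** Let $z\in K(p)$. The minimax theorem gives $\lambda\in\Delta$ with $\langle\lambda,f(z,y,p)\rangle\ge-\theta(p,z)$ for all $y\in K(p)$. Ky Fan's inequality gives $x\in K(p)$ with $\langle\lambda,f(x,y,p)\rangle\ge0$ for all $y\in K(p)$. Then $x\in S(p)$, and monotonicity yields $\nu|x-z|^\tau\le\theta(p,z)$.

For general $z\in X$, let $z'$ be a nearest point of $K(p)$. By (K), both $|z-z'|$ and $\theta(p,z')$ are $O(\theta(p,z)^\beta)$. Apply the first part to $z'$. □

We now describe the linear system that replaces the linearized problem. Let $\Bbbk\subset\mathbb R$ be a countable field containing the coordinates of $e$ and the coefficients of descriptions of $X$ and $C$. Let $\mathcal F$ be the $\Bbbk$-algebra of functions of $(p,x)$ generated by the coordinates of $x$ and by
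$$(\partial^\iota f_i)(x,x,p),\qquad(\partial^\iota g_i)(x,p),$$
where $\partial^\iota$ ranges over all partial derivatives, including that of order zero. This algebra is countable and closed under differentiation. Put
$$L(p,x)=\{(h,\xi)\mid\nabla F(p,x)(h,\xi)=0\text{ for every }F\in\mathcal F\text{ with }F(p,x)=0\}.$$
Thus one linearizes every polynomial relation among the derivatives of the data that holds at the point. At most $l+n$ of these linear equations are needed.

**Proposition 3.3.** *(a) Through each $(p,x)$ there passes a smooth manifold $M$ with tangent space $L(p,x)$ such that, for every $F\in\mathcal F$ with $F(p,x)=0$, the restriction $F|_M$ vanishes to infinite order at $(p,x)$.*

*(b) For all $p$ outside a set of Hausdorff dimension at most $l-1$, and for all $x$, the space $L(p,x)$ projects onto $\mathbb R^l$.*

**Proof.** Let $\mathcal I=\{F\in\mathcal F\mid F(p,x)=0\}$. Choose $F_1,\dots,F_k\in\mathcal I$ whose gradients at $(p,x)$ form a basis of the span of all such gradients. Let $M$ be the set on which these functions vanish and have independent gradients.

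Choose coordinates $v_1,\dots,v_k$ among those of $(p,x)$ for which the Jacobian of $F_1,\dots,F_k$ is nonzero at the point. For each remaining coordinate $u$, define
$$D_uF=\det\frac{\partial(F_1,\dots,F_k,F)}{\partial(v_1,\dots,v_k,u)}.$$
The vector fields $D_u$ are tangent to $M$ and form a frame of $M$ near $(p,x)$. By the choice of the $F_i$, they map $\mathcal I$ into itself. All iterated derivatives of an element of $\mathcal I$ along this frame therefore vanish at $(p,x)$. This proves (a).

Only countably many manifolds $M$ arise. If $L(p,x)$ does not project onto $\mathbb R^l$, then $p$ is a critical value of one of the projections $M\to\mathbb R^l$. The critical values of a $C^\infty$ mapping into $\mathbb R^l$ have Hausdorff dimension at most $l-1$ [8, 3.4.3]. □

**Proposition 3.4.** *Suppose that the PWVEP is convex, that $S$ is Hölder–Robinson regular around $(p,x)$, and that $L(p,x)$ projects onto $\mathbb R^l$. Then $S$ is semi-differentiable at $(p,x)$, and*
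$$DS(p,x)(h)=T(S(p),x)+\{\xi\mid(h,\xi)\in L(p,x)\}.\tag{12}$$
*Moreover, (1) holds for every matrix $A$ whose graph lies in $L(p,x)$.*

**Proof.** Write $T=T(S(p),x)$.

*Step 1: localization.* Let $z,z'\in X$ with $|z'-z|\le\rho\le1$. Let $\theta_0$ be the maximum in (11) for $(q,z')$, restricted to $|y-z|\le2\rho$. We claim that
$$\theta_0\le\theta(q,z')\le c\,\theta_0^\beta/\rho.\tag{13}$$
Let $y^*$ minimize $\varphi(f(z',\cdot,q))$ on $K(q)$, and call the minimum $-b$. Put
$$t=\rho/\max\{1,\operatorname{diam}X\},\qquad y=z'+t(y^*-z').$$
Then $|y-z|\le2\rho$. By convexity, $\varphi(f(z',y,q))\le-tb$ and $g_+(y,q)\le g_+(z',q)\le\theta_0$. Hence $tb\le\theta_0+a\theta_0^\beta$, which gives (13).

*Step 2: a semi-algebraic model.* Choose integers $N,d$ with $\alpha(\beta N-1)\ge2$ and $\beta(d+1)>N$. Let $j(q,z)$ list the point $z$ and the coefficients of the degree $d$ Taylor polynomials of $f(\cdot,\cdot,q)$ at $(z,z)$ and of $g(\cdot,q)$ at $z$. The components of $j$ belong to $\mathcal F$.

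For an arbitrary list $\mathbf j$ of this format with centre $z\in X$, define $\theta_1(z')$ like $\theta_0$, using the polynomials in $\mathbf j$. Set
$$\Sigma(\mathbf j,\rho)=\{w\in\mathbb B\mid z+\rho w\in X,\ \theta_1(z+\rho w)\le\rho^N\},$$
$$G(\mathbf j,\rho,w)=\min\{\tfrac12,\,d(w,\Sigma(\mathbf j,\rho))\}.$$
The function $G$ is semi-algebraic over $\Bbbk$ and 1-Lipschitz in $w$.

Suppose that $(q,z)$ is near $(p,x)$, that $\rho$ is small, and that $|\mathbf j-j(q,z)|\le\rho^{d+1}$. Then $|\theta_1-\theta_0|\le\rho^N$. So $\Sigma(\mathbf j,\rho)$ contains $\mathbb B\cap(S(q)-z)/\rho$. By (13) and (3), it lies within $O(\rho)$ of $(S(q)-z)/\rho$. Therefore
$$G(\mathbf j,\rho,w)=\min\{\tfrac12,\,d(z+\rho w,S(q))/\rho\}+O(\rho)\qquad(|w|\le\tfrac12).\tag{14}$$

Put $\mathbf j_0=j(p,x)$. By semi-algebraicity, $G(\mathbf j_0,\rho,w)$ has a limit as $\rho\downarrow0$. By (14), this limit is $d(w,T)$ for $|w|\le1/2$.

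*Step 3: $\mathbf j_0$ is a generic point.* Choose a transcendence basis of $\Bbbk(\mathbf j_0)$ over $\Bbbk$ among the coordinates of $\mathbf j_0$. Each other coordinate satisfies a polynomial equation over $\Bbbk$, involving only itself and the basis, with nonzero partial derivative in that coordinate. These equations and nonvanishing conditions define a $\Bbbk$-semi-algebraic manifold $Z\ni\mathbf j_0$. Its dimension is the transcendence degree, so $\mathbf j_0$ lies in no $\Bbbk$-semi-algebraic set of smaller dimension.

It follows that every $\Bbbk$-semi-algebraic set $Z'\subset Z$ containing $\mathbf j_0$ is a neighborhood of $\mathbf j_0$ in $Z$. Otherwise $\mathbf j_0$ would lie in the frontier of $Z\setminus Z'$, which has smaller dimension.

Apply this first to the condition that the centre lies in $X$. Then apply it to the conditions
$$b_1<G(\mathbf j,\rho,w)<b_2\quad\text{for all }0<\rho<\rho_0,$$
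with $b_1,b_2,\rho_0,w$ rational. Using the Lipschitz dependence on $w$, we obtain
$$G(\mathbf j,\rho,w)\to d(w,T)\quad\text{as }\mathbf j\to\mathbf j_0\text{ in }Z,\ \rho\downarrow0\qquad(|w|\le\tfrac12).\tag{15}$$

*Step 4: the derivative.* Let the graph of $A$ lie in $L(p,x)$. The manifold $M$ of Proposition 3.3 has a smooth local section $q\mapsto(q,z(q))$ with $z(p)=x$ and $\nabla z(p)=A$. The equations of $Z$, composed with $j$, belong to $\mathcal F$ and vanish at $(p,x)$. Hence $d(j(q,z(q)),Z)$ vanishes to infinite order at $p$.

Let $t_i\downarrow0$, $h_i\to h$ and $q_i=p+t_ih_i$. There are lists $\mathbf j_i\in Z$ whose distance from $j(q_i,z(q_i))$ is smaller than every power of $t_i$. For large $i$ their centres $z_i$ lie in $X$. Also $z_i=x+t_iAh+o(t_i)$, and $|\mathbf j_i-j(q_i,z_i)|$ is smaller than every power of $t_i$.

Apply (14) and (15) with $\rho=Rt_i$, where $R$ is an arbitrarily large constant. This gives
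$$d(x+t_i\xi,S(q_i))/t_i\to d(\xi-Ah,T)\qquad\text{for every }\xi.$$
So $S$ is semi-differentiable at $(p,x)$, and (1) holds. Since $A$ was arbitrary, $T$ is invariant under $\{\xi\mid(0,\xi)\in L(p,x)\}$. Formula (12) follows. □

We can now state the main result.

**Theorem 3.1.** *Under the standing assumptions of Section 1, there is a set $E\subset\Lambda$ of Hausdorff dimension at most $l-1$ for which the following hold.*

*(i) Let $p\notin E$, and suppose that $S$ is Hölder–Robinson regular around $(p,x)$. If $S(p)$ is conical at $x$, then $S$ is semi-differentiable at $(p,x)$ and (1) holds. Conicality is automatic when $f(\cdot,\cdot,p)$ and $g(\cdot,p)$ are real analytic.*

*(ii) Suppose that the PWVEP is convex and $p\notin E$. Then $S$ is semi-differentiable, with derivative (12), at every $(p,x)$ around which it is Hölder–Robinson regular. If the problem is also uniformly monotone, this applies to every $x\in S(p)$.*

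*(iii) Suppose that $f(\cdot,\cdot,p)$ and $g(\cdot,p)$ are real analytic for every $p\in\Lambda$. Then, with no regularity assumption on $S$, formula (1) holds for almost every $p$ and every $x\in S(p)$.*

*(iv) Suppose that $f$, $g$ and all their partial derivatives in $p$ are real analytic in $(x,y)$ for each $p$. Then, for every $p\notin E$, there is $c>0$ such that $S(p+h)\subset S(p)+c|h|\mathbb B$ for small $h$.*

**Proof.** Let $E$ be the union of the exceptional sets in Theorem 2.1 and Proposition 3.3.

Part (i) follows from Theorem 2.2. In the analytic case $S(p)$ is compact and subanalytic, so Remark 2.1 applies. Part (ii) follows from Propositions 3.2–3.4.

For (iii), the function $\theta(q,\cdot)$ is continuous and subanalytic on $X$ for each $q$. By the Łojasiewicz inequality, every $q$ with $S(q)\ne\emptyset$ belongs to one of the sets
$$P_i=\{q\in\Lambda\mid d(z,S(q))\le i\,\theta(q,z)^{1/i}\text{ for all }z\in X\}.$$
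Almost every point $p$ of $P_i$ lies outside $E$ and is a density point of $\operatorname{cl}P_i$. At such a point $T(P_i,p)=\mathbb R^l$. Theorem 2.2 with $P=P_i$ then gives (1) at every $x\in S(p)$.

For (iv), if $S(p)$ is empty, then so is $S(p+h)$ for small $h$, by compactness. Otherwise (3) holds at $p$ on all of $X$, with some exponent $\alpha$. Fix an integer $N\ge1/\alpha$.

In (11), replace $f$ and $g$ by their Taylor polynomials in the parameter at $p$. If the degree is large enough, the resulting function $\tilde\theta(h,z)$ differs from $\theta(p+h,z)$ by at most $|h|^N/2$ for small $h$. The function
$$\omega(t)=\sup\{d(z,S(p))\mid z\in X,\ |h|=t,\ \tilde\theta(h,z)\le t^N/2\},\qquad\sup\emptyset=0,$$
is globally subanalytic on $(0,1)$, and $S(p+h)\subset S(p)+\omega(|h|)\mathbb B$ for small $h$.

Each point in this supremum satisfies $\theta(p+h,z)\le t^N$. Transporting it to $p$ by Theorem 2.1 and using (3), we find that $\omega(t)=O(t^{1-\eta})$ for every $\eta>0$. Near zero, a globally subanalytic function either vanishes or is asymptotic to a constant multiple of a power. Hence $\omega(t)=O(t)$. □

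The first example shows that linearization can fail at every parameter, and that the bound on the dimension of $E$ is optimal.

**Example 3.1.** Let $K\equiv X=[-3,3]$, $\Lambda=(-1,1)$, $C=\mathbb R^2_+$, and
$$f(x,y,p)=\bigl((x-p)^3,\ (x-2p)^3\bigr)(y-x).$$
The problem is convex and uniformly monotone with $\tau=4$, and $S(p)=\operatorname{conv}\{p,2p\}$.

At $x=p$ the first component of $f$ has zero gradient, so the linearized problem of [14] has solution set $\mathbb R$. The true derivative is $[h,\infty)$ for $p>0$ and $(-\infty,h]$ for $p<0$. The velocity $\xi=h$ comes from linearizing the relation $\partial_p^2\partial_yf_1(x,x,p)=6(x-p)=0$.

At $p=x=0$ we have $DS(0,0)(h)=\operatorname{conv}\{h,2h\}$, which is not of the form (1). Adding dummy parameters gives an exceptional set of dimension $l-1$.

The second example shows that conicality cannot be omitted from Theorem 3.1(i), and that $\eta=0$ is impossible in Corollary 2.1. This is so even when (3) holds for every $\alpha<1$.

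**Example 3.2.** Let $K\equiv X=[-1,2]$, $\Lambda=(0,1)$, $C=\mathbb R^2_+$ and $e=(1,1)$. Choose smooth functions $\chi_j\ge0$ with maximum 1 and disjoint supports in $[1,2]$. Put $s_1=1/10$, and write
$$\omega_j=\log(1/s_j),\qquad b_j=s_j^{1/j}.$$
Inductively choose $s_j\le s_{j-1}/10$ so small that
$$b_j\omega_j^j\|\chi_j\|_{C^j}\le2^{-j},\qquad10s_j\omega_j^2\le1,\qquad\frac{s_{j-1}\omega_j}{j^2}\ge j+\sum_{i=2}^{j-1}s_{i-1}\omega_i.$$
Define
$$u_j(p)=\sum_{i=2}^js_{i-1}(3+\sin\omega_ip),$$
$$f(x,y,p)=(y-x)^2\sum_{j\ge1}b_j\chi_j(y)\bigl(x-u_j(p)-s_j,\ u_j(p)-x-s_j\bigr).$$
The first condition on $s_j$ makes $f$ of class $C^\infty$.

The set $S(p)$ is obtained from $X$ by removing the open intervals with centres $u_j(p)$ and radii $s_j$. These intervals have disjoint closures and lie to the left of $1/2$. On the $j$th interval,
$$\theta(p,z)\ge\tfrac14b_j\,d(z,S(p)),\qquad d(z,S(p))\le s_j.$$
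Since $b_j=s_j^{1/j}$, inequality (3) holds on all of $\Lambda\times X$ for every $\alpha<1$.

The point $x(p)=\lim_ju_j(p)$ belongs to $S(p)$, and $2s_j\le x(p)-u_j(p)\le5s_j$. By the Borel–Cantelli lemma, almost every $p$ satisfies $|\cos\omega_jp|\ge j^{-2}$ for all large $j$. For such $p$ and $j$, the third condition gives $|u_j'(p)|\ge j$.

Since $|u_j''|\le\omega_j^2$, we have $|u_j'|\ge j/2$ within distance $10s_j/j$ of $p$. So there is $h_j$ with $|h_j|\le10s_j/j$ and $u_j(p+h_j)=x(p)$. Consequently,
$$d(x(p),S(p+h_j))=s_j\ge\frac j{10}\,|h_j|.$$
Thus, at almost every parameter, the Hausdorff distance between $S(p)$ and $S(p+h)$ is not $O(|h|)$. Taking $t_j=s_j$ and $\xi=0$ in Definition 2.2, with the directions $h_j/s_j\to0$, shows that $S$ is not semi-differentiable at $(p,x(p))$ either.

## References

[1] L.Q. Anh, P.Q. Khanh, On the Hölder continuity of solutions to parametric multivalued vector equilibrium problems, J. Math. Anal. Appl. 321 (2006) 308–315.

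[2] J.P. Aubin, Viability Theory, Birkhäuser, Boston, 1991.

[3] N.X.D. Bao, T.H. Cao, Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints, arXiv:2606.28965, 2026.

[4] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[5] C.R. Chen, S.J. Li, K.L. Teo, Solution semicontinuity of parametric generalized vector equilibrium problems, J. Global Optim. 45 (2009) 309–318.

[6] A. Daniilidis, C.H.J. Pang, Continuity of set-valued maps revisited in the light of tame geometry, arXiv:0905.0373, 2009.

[7] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497–540.

[8] H. Federer, Geometric Measure Theory, Springer, New York, 1969.

[9] C. Fefferman, P. Shvartsman, Sharp finiteness principles for Lipschitz selections, Geom. Funct. Anal. 28 (2018) 1641–1705.

[10] X.H. Gong, Continuity of the solution set to parametric weak vector equilibrium problems, J. Optim. Theory Appl. 139 (2008) 35–46.

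[11] Y. Han, Directional derivatives and error bounds of merit functions in vector optimization, arXiv:2607.18781, 2026.

[12] A.D. Ioffe, A Sard theorem for tame set-valued mappings, J. Math. Anal. Appl. 335 (2007) 882–901.

[13] A.B. Levy, Implicit multifunction theorems for the sensitivity analysis of variational conditions, Math. Program. 74 (1996) 333–350.

[14] S.J. Li, M.H. Li, Sensitivity analysis of parametric weak vector equilibrium problems, J. Math. Anal. Appl. 380 (2011) 354–362.

[15] A.P. Morse, The behavior of a function on its critical set, Ann. of Math. 40 (1939) 62–70.

[16] T. Mostowski, Lipschitz equisingularity, Dissertationes Math. 243 (1985).

[17] A. Parusiński, Lipschitz stratification of subanalytic sets, Ann. Sci. École Norm. Sup. 27 (1994) 661–696.

[18] S.M. Robinson, Stability theory for systems of inequalities, II. Differentiable nonlinear systems, SIAM J. Numer. Anal. 13 (1976) 497–513.

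[19] A. Uderzo, First-order approximations of multifunctions defined implicitly by "split" feasibility problems with applications to optimization, arXiv:2608.28319, 2026.

[20] G. Valette, Lipschitz triangulations, Illinois J. Math. 49 (2005) 953–979.

[21] J.-L. Verdier, Stratifications de Whitney et théorème de Bertini–Sard, Invent. Math. 36 (1976) 295–312.

[22] Y. Wang, S. Hu, Upper Hölderian with explicit exponent of solution mapping with applications to ball constrained least squares problems, arXiv:2608.22436, 2026.

[23] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, Math. Ann. 264 (1983) 495–515.

[24] Y. Yomdin, G. Comte, Tame Geometry with Application in Smooth Analysis, Lecture Notes in Math. 1834, Springer, Berlin, 2004.
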